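# Early Exit with Unlabeled Calibration: the Price of Depth under a Limited Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Early exit networks meet a computational budget by turning prescribed exit rates into thresholds, using $N$ unlabeled points. The budget is then controlled with a precision that does not depend on the number $M$ of heads. We ask whether the same holds for accuracy, and find that it does not. When each head is calibrated on the whole sample, as in EERO, the minimax excess risk is of order $M/\sqrt N$. When the exit rates are to be met exactly, as in MSDNet, the usual calibration loses $M^{3/2}/\sqrt N$ in the worst case, and no procedure improves on this by more than a factor $\sqrt{\log M}$. This larger error is a bias: independent calibrations agree once $N\gg M^2$, yet they can all be wrong until $N$ is of order $M^3$. For networks that do not overthink, we give a calibration that respects the budget on average and lowers the two rates to $\sqrt{\log M/N}$ and $\sqrt{M\log M/N}$. Among score-based procedures, the first is optimal and the second is optimal up to $\sqrt{\log M}$.

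## 1 Introduction

An early exit network carries classification heads at several depths. An input leaves at the first head whose confidence score passes a threshold (Teerapittayanon et al., 2016). In *Budgeted Batch Classification* (Huang et al., 2018), the thresholds are chosen in two steps. One first decides which fraction of the inputs should leave at each head. One then converts these fractions into thresholds on a calibration sample.

The second step needs no labels, which is one of the attractions of the EERO method of Valade, Hebiri and Gay (2025). They show that $N$ unlabeled points fix the rejection rate of each head up to $O(1/\sqrt N)$, and they deduce a budget guarantee. For a single classifier with reject option, the effect of calibration on the *risk* is of the same order (Denis and Hebiri, 2020).

With many heads, a rule can release nearly the right number of inputs at every head while releasing the wrong inputs. This raises a simple question. **How many unlabeled points are needed before a calibrated network is as accurate as the rule it is meant to implement?**

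**Contributions.** We answer this question for two targets. The *marginal* rule of EERO places each threshold at a quantile of the whole population. The *exact* rule of MSDNet places it at a quantile of the inputs that reach the head. The table gives the worst-case excess risk for equal exit rates and equally spaced heads, up to constants and truncation at 1.

| | Marginal rule | Exact rule |
|---|---|---|
| Usual calibration, even with Bayes heads | $M/\sqrt N$ | $M^{3/2}/\sqrt N$ |
| Lower bound, arbitrary heads | $M/\sqrt N$ | $M^{3/2}/\sqrt{N\log M}$ |
| Late calibration, no overthinking (upper bound) | $\sqrt{\log M/N}$ | $\sqrt{M\log M/N}$ |
| Lower bound, no overthinking | $\sqrt{\log M/N}$ | $\sqrt{M/N}$ |

We show that: (i) with arbitrary heads, the required sample size is quadratic in $M$ for the marginal rule, and cubic up to a logarithm for the exact rule; (ii) the gap between the two is a bias, which disappears on average over the exit rates; (iii) without overthinking, a safety margin of the sign opposite to that of EERO gains a factor $M/\sqrt{\log M}$.

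Section 2 discusses earlier work. Section 3 sets up the problem and states the results. Section 4 describes two hard networks and evaluates the existing calibrations on them. All proofs are in Appendix A.

## 2 Related work

Classification with reject option goes back to Chow (1970). Denis and Hebiri (2020) study a prescribed rejection rate calibrated on unlabeled data. Valade et al. (2025) apply this idea at each head, while Huang et al. (2018) choose thresholds that match the exit counts on a validation set. We know of no earlier analysis of how the excess risk of either calibration grows with $M$.

Another line of work controls the errors of adaptive networks through PAC confidence bounds (Park et al., 2021), risk control (Jazbec et al., 2024) or conformal coverage (Habib and Shihab, 2026). Population-optimal exit rules are studied by Jitkrittum et al. (2023) and Liu et al. (2026). We take the exit rates as given and study the cost of implementing them. The term *overthinking* is from Kaya et al. (2019).

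Calibrating each head on the points left by its predecessors is the construction of statistically equivalent blocks of Wald (1943) and Tukey (1947). It is also a matching market in which all applicants rank the schools alike. Azevedo and Leshno (2016) prove convergence of market cutoffs for a fixed number of schools. Proposition 3.2 below is a quantitative form of the vacancy-chain argument familiar in matching theory (Blum et al., 1997).

Our main lower bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011); see also Jiao et al. (2018). The new step is a network whose first heads compute a nonsmooth functional of the distribution, and whose later heads each pay for the error made on it.

## 3 Method

### 3.1 Statistical framework – early exit with prescribed rates

A *model* consists of a random pair $(\mathbf X,Y)$, classifiers $g^1,\dots,g^M$ with $M\ge2$, and real scores $s^1,\dots,s^{M-1}$. As in EERO, each $s^\ell(\mathbf X)$ has a continuous distribution function. Nothing is assumed about the dependence between the scores.

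Thresholds $t_\ell\in[-\infty,\infty]$ define a *threshold rule* $\tau$, which exits at the first $\ell<M$ with $s^\ell\ge t_\ell$, and at $M$ if there is none. Exiting at head $\ell$ costs $B^\ell$, where $B^1<\dots<B^M$. For any exit rules we write

$$\mathcal R(\tau)=\mathbb P\big(g^{\tau(\mathbf X)}(\mathbf X)\ne Y\big),\qquad \mathcal B(\tau)=\sum_\ell B^\ell\,\mathbb P(\tau=\ell),\qquad d(\tau,\tau')=\mathbb P(\tau\ne\tau').$$

Note that $|\mathcal R(\tau)-\mathcal R(\tau')|\le d(\tau,\tau')$.

Fix a probability vector $\boldsymbol\varepsilon=(\varepsilon^1,\dots,\varepsilon^M)$ of exit rates. It may come from exponential weights, a geometric law or any other source. Put $a_\ell=\varepsilon^1+\dots+\varepsilon^\ell$ and $\bar B=\sum_\ell\varepsilon^\ell B^\ell$.

**Definition 3.1.** The *marginal rule* $\tau^{\rm mar}$ is the threshold rule with $\mathbb P(s^\ell\ge t_\ell)=a_\ell$ for all $\ell<M$. The *exact rule* $\tau^{\rm ex}$ is the threshold rule with $\mathbb P(\tau^{\rm ex}=\ell)=\varepsilon^\ell$ for all $\ell$.

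Both exist by continuity, the second by choosing the thresholds one after another. The exact rule spends $\bar B$. The marginal rule spends at most $\bar B$, and Valade et al. observe that it can leave part of the budget unused.

The next result measures how much a rule can move when its exit rates move.

**Proposition 3.2.** Let $\tau,\tau'$ be threshold rules with exit distributions $\mathbf u,\mathbf v$. For all $\ell<M$,

$$\mathbb P(\tau'\le\ell<\tau)\le\sum_{j\le\ell}(v^j-u^j)_+ .$$

Consequently,

$$\mathbb P(\tau'<\tau)\le\sum_{j<M}(M-j)\,(v^j-u^j)_+ .$$

In particular, a threshold rule is determined almost surely by its exit distribution $\mathbf u$. We denote it by $\tau_{\mathbf u}$, so that $\tau^{\rm ex}=\tau_{\boldsymbol\varepsilon}$.

### 3.2 Data-driven procedures

Let $\mathcal D_N$ consist of $N$ independent copies of $\mathbf X$. A *procedure* $\hat\tau$ assigns an exit to a new input as a function of its scores, the scores of $\mathcal D_N$, and an independent random seed. It need not use thresholds.

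The symbol $\mathbb P$ refers to the new input, and $\mathbb E$ to the sample and the seed. A procedure is *feasible* if $\mathbb E\,\mathcal B(\hat\tau)\le\bar B$ in every model. The letter $c$ denotes a positive universal constant that may change between occurrences.

**Definition 3.3.** Assume that the quotas $n_\ell=(N+1)\varepsilon^\ell$ are positive integers.

- The *marginal plug-in* $\hat\tau^{\rm mar}$ takes for $\hat t_\ell$ the $(n_1+\dots+n_\ell)$-th largest value of $s^\ell$ on $\mathcal D_N$.
- The *exact plug-in* $\hat\tau^{\rm ex}$ takes for $\hat t_\ell$ the $n_\ell$-th largest value of $s^\ell$ among the points of $\mathcal D_N$ that have not exited earlier.

The first is the calibration of EERO before its $O(1/\sqrt N)$ correction, and the second is that of MSDNet. Let $\hat a_\ell=\mathbb P(s^\ell\ge\hat t_\ell)$ for the first, and let $\hat{\boldsymbol\varepsilon}$ be the true exit distribution of the second. By the theorem on statistically equivalent blocks (Tukey, 1947), in every model

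$$\hat a_\ell\sim{\rm Beta}\big((N+1)a_\ell,\,(N+1)(1-a_\ell)\big),\qquad \hat{\boldsymbol\varepsilon}\sim{\rm Dirichlet}(n_1,\dots,n_M).\tag{1}$$

Both plug-ins are therefore feasible. Moreover, $\mathcal B(\hat\tau^{\rm ex})$ has mean $\bar B$ and standard deviation at most $(B^M-B^1)/(2\sqrt N)$, whatever the number of heads.

Our lower bounds are stated in the *uniform setting*, where $\varepsilon^\ell=1/M$, $B^\ell=\ell$, and $M$ divides $N+1$.

#### 3.2.1 Calibration with arbitrary heads

**Theorem 3.4.** In every model,

$$\mathbb E\,d(\hat\tau^{\rm mar},\tau^{\rm mar})\le\frac{M}{2\sqrt N},\qquad \mathbb E\,d(\hat\tau^{\rm ex},\tau^{\rm ex})\le\sum_{\ell<M}(M-\ell)\sqrt{\frac{\varepsilon^\ell}{N}}\le\sqrt{\frac{M^3}{3N}} .$$

The second bound adds up $M$ centered errors without any cancellation, and then charges the total to every later head. Our main result says that both losses can occur together, and that no procedure avoids them.

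**Theorem 3.5.** In the uniform setting, every procedure $\hat\tau$, feasible or not, satisfies

$$\sup_{\rm models}\big\{\mathbb E\,\mathcal R(\hat\tau)-\mathcal R(\tau^{\rm mar})\big\}\ge c\min\Big\{1,\frac{M}{\sqrt N}\Big\},$$

$$\sup_{\rm models}\big\{\mathbb E\,\mathcal R(\hat\tau)-\mathcal R(\tau^{\rm ex})\big\}\ge c\min\Big\{1,\frac{M^{3/2}}{\sqrt{N\log M}}\Big\}.$$

A small excess risk $\delta$ thus requires a sample of order $M^2/\delta^2$ for the marginal rule. For the exact rule, the order is between $M^3/(\delta^2\log M)$ and $M^3/\delta^2$. In the hard models, the network is fixed and known and the scores determine the input. The theorem therefore covers every use of the unlabeled data.

**Remark 3.6.** Labels change the picture. Proposition 3.2 does not use continuity, so it applies to an empirical measure. Threshold rules thus induce at most $\binom{n+M-1}{M-1}$ exit patterns on $n$ points, and their losses form a class of VC dimension $O(M)$. Hence $O(M/\delta^2)$ labeled points estimate all their risks simultaneously to within $\delta$. This is fewer by a factor of almost $M^2$ than the unlabeled points needed for the exact rule.

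#### 3.2.2 Reproducibility of the calibration

The fluctuations of the exact plug-in are much smaller than its worst-case error.

**Theorem 3.7.** Let $\bar t_\ell$ be a median of the threshold $\hat t_\ell$ of the exact plug-in, and let $\bar\tau$ be the deterministic rule with these thresholds. In every model,

$$\mathbb E\,d(\hat\tau^{\rm ex},\bar\tau)\le\frac{M-1}{2\sqrt{N+1}} .$$

When $M^2\ll N\ll M^3$, two independent calibrations therefore agree on almost all inputs, while both may disagree with their target on a constant fraction (Theorem 4.1). Repeating the calibration at the same sample size does not reveal the error.

The theorem also shows that the cubic cost needs rates that are aligned with the model.

**Corollary 3.8.** Let $N\ge M$ and draw $\boldsymbol\varepsilon$ uniformly from the simplex. Run the exact plug-in with the quotas $(1,\dots,1)+{\rm Multinomial}(N+1-M,\boldsymbol\varepsilon)$. In every model, averaging also over these draws,

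$$\mathbb E\,d(\hat\tau^{\rm ex},\tau_{\boldsymbol\varepsilon})\le M/\sqrt N .$$

Rates tuned to the model can be aligned with it. In the hard models of Theorem 3.5 the prescribed rates are optimal, since the target has zero risk.

#### 3.2.3 Heads without overthinking

**Definition 3.9.** A model has *no overthinking* if raising thresholds never increases the risk of a threshold rule. It has *Bayes heads* if, for some $\sigma$-fields $\mathcal F_1\subset\dots\subset\mathcal F_M$, each $g^\ell$ is the Bayes classifier given $\mathcal F_\ell$ and $s^\ell=\max_k\mathbb P(Y=k\mid\mathcal F_\ell)$.

Bayes heads do not overthink, because their scores form a bounded submartingale and optional stopping applies.

Without overthinking, a late exit costs only computation. This suggests *lowering* the quotas, and recovering the extra cost by sending a few randomly chosen inputs to the first head. Assume $\bar B>B^1$, and define

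$$\kappa=\frac{B^M-B^1}{\bar B-B^1},\qquad \psi(n)=\max\Big\{0,\big\lfloor n-\sqrt{2n\log M}\big\rfloor\Big\}.$$

In the uniform setting, $\kappa=2$.

> **Algorithm 1: Late calibration**
>
> 1. For $\ell<M$, set $q_\ell=(N+1)a_\ell$ (marginal target) or $q_\ell=(N+1)\varepsilon^\ell$ (exact target). Set $k_\ell=\psi(q_\ell)$.
> 2. Let $\hat t_\ell$ be the $k_\ell$-th largest value of $s^\ell$ on $\mathcal D_N$ (marginal) or on the points that have not exited earlier (exact). If $k_\ell=0$, set $\hat t_\ell=\infty$.
> 3. Set $H=\max_\ell(q_\ell-k_\ell)$ (marginal) or $H=\sum_\ell(q_\ell-k_\ell)$ (exact). Set $\lambda=\kappa H/(N+1)$.
> 4. With probability $\lambda/(1+\lambda)$, classify a new input at head 1. Otherwise apply the thresholds.

**Theorem 3.10.** For all $N\ge1$ and all rates with $\bar B>B^1$, both versions of Algorithm 1 are feasible. In every model without overthinking, they satisfy respectively

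$$\mathbb E\,\mathcal R(\hat\tau)-\mathcal R(\tau^{\rm mar})\le4\kappa\sqrt{\frac{\log M}{N}},\qquad \mathbb E\,\mathcal R(\hat\tau)-\mathcal R(\tau^{\rm ex})\le4\kappa\sqrt{\frac{M\log M}{N}} .$$

**Theorem 3.11.** In the uniform setting, every feasible procedure has an expected excess risk of at least $c\sqrt{\log M/N}$ over $\tau^{\rm mar}$ in some model without overthinking. The same holds over $\tau^{\rm ex}$ with $c\sqrt{M/N}$.

## 4 Comparison with existing early exit strategies

The comparison is analytical and takes place in the uniform setting.

### 4.1 Two hard networks

In both networks, the scores depend on a single variable $x\in[0,1]$.

**The line network.** All heads use $s^\ell(x)=-x$. If $x$ has distribution function $F$, both targets equal $\lceil MF(x)\rceil$ almost surely. The two plug-ins also coincide.

**The pool network.** Let $M\ge4$, $m=\lfloor M/4\rfloor$ and $L=[0,1/2)$. Choose disjoint intervals $A_1,A_1',\dots,A_m,A_m'$ of length $1/M$ in $[1/2,1]$, and set

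$$s^i(x)=2\cdot\mathbf 1_{A_i}(x)-x\quad(i\le m),\qquad s^\ell(x)=-x\quad(\ell>m).$$

For $\theta\in[-1/2,1/2]^m$, let $P_\theta$ have density $1+\theta_i$ on $A_i$, $1-\theta_i$ on $A_i'$, and $1$ elsewhere.

A head $i\le m$ first takes the inputs in its pool $A_i$. If these do not fill its share, it takes the rest from the left end of what remains of $L$. The later heads go on consuming $L$ from the left. Under a rule $\tau_{\mathbf u}$, the part of $L$ that has exited by head $m+j$, for $0\le j\le m$, is therefore

$$L\cap\Big[0,\ \sum_{i\le m}\big(u^i-P_\theta(A_i)\big)_++\sum_{k\le j}u^{m+k}\Big)\tag{2}$$

up to a null set. Because of the positive parts, errors at the first $m$ heads do not cancel. Their sum then displaces the boundary of each of the next $m$ heads.

### 4.2 EERO and MSDNet with Bayes heads

The existing calibrations do not benefit from the absence of overthinking.

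**Theorem 4.1.** In the uniform setting, there are binary models with Bayes heads in which, respectively,

$$\mathbb E\,\mathcal R(\hat\tau^{\rm mar})-\mathcal R(\tau^{\rm mar})\ge c\min\Big\{1,\frac M{\sqrt N}\Big\},$$

$$\mathbb E\,\mathcal R(\hat\tau^{\rm ex})-\mathcal R(\tau^{\rm ex})\ge c\min\Big\{1,\frac{M^{3/2}}{\sqrt N}\Big\}.$$

The first bound remains true if the cumulative rates used by the plug-in are increased, as they are by the correction of EERO.

On these models and for large $N$, Algorithm 1 improves on either calibration by a factor of order at least $M/\sqrt{\log M}$.

## 5 Conclusion

Depth has no effect on the sample size needed to control the budget of an early exit network, but a polynomial effect on the sample size needed to preserve its accuracy. Spending the budget exactly raises the exponent from two to three. When the network does not overthink, late calibration lowers both exponents by two, up to a logarithm.

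For the marginal rule, our bounds match up to constants. For the exact rule, the rate of the plug-in is sharp, but a factor $\sqrt{\log M}$ separates the minimax upper and lower bounds, and we leave it open. All rates are worst-case. We have not measured how closely trained networks approach them.

# Supplementary Material

## A Proofs

Besides (1), we use two published results.

**Poincaré inequality** (Shimakura, 1977; Stannat, 2000). If $\mathbf U\sim{\rm Dirichlet}(n_1,\dots,n_M)$ with $\sum_j n_j=N+1$, and $f$ is a Lipschitz function of $(u^1,\dots,u^{M-1})$, then

$$(N+1)\operatorname{Var}f(\mathbf U)\le\mathbb E\Big[\sum_{j<M}U^j(\partial_jf)^2-\Big(\sum_{j<M}U^j\partial_jf\Big)^2\Big].$$

The integrand is the variance of a variable equal to $\partial_jf$ with probability $U^j$, and to $0$ with probability $U^M$. So if all partial derivatives lie in $[0,1]$, or all lie in $[-1,0]$,

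$$\operatorname{Var}f(\mathbf U)\le\frac1{4(N+1)} .\tag{3}$$

**Moment matching** (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For every $k\ge1$, there are finitely supported probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and $\int|z|\,d(\nu_1-\nu_0)\ge c/k$. Since their means agree,

$$\gamma:=\int(-z)_+\,d(\nu_1-\nu_0)\ge c/k .\tag{4}$$

### Proof 1 (Proposition 3.2)

Let $p_\ell=\mathbb P(\tau'\le\ell<\tau)$. Then $p_0=0$ and

$$p_\ell-p_{\ell-1}=\mathbb P(\tau'=\ell<\tau)-\mathbb P(\tau'<\ell=\tau).$$

If $t'_\ell\ge t_\ell$, the first event is empty, so $p_\ell\le p_{\ell-1}$.

If $t'_\ell<t_\ell$, then $\tau=\ell$ implies $\tau'\le\ell$. The second probability then equals $u^\ell-\mathbb P(\tau=\tau'=\ell)$, while the first is at most $v^\ell-\mathbb P(\tau=\tau'=\ell)$.

In both cases $p_\ell-p_{\ell-1}\le(v^\ell-u^\ell)_+$, which gives the first claim. The second follows from $\mathbb P(\tau'<\tau)\le\sum_{\ell<M}p_\ell$. ∎

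### Proof 2 (Theorem 3.4)

The rules $\hat\tau^{\rm mar}$ and $\tau^{\rm mar}$ can differ only if some score lies between its two thresholds. Hence $d(\hat\tau^{\rm mar},\tau^{\rm mar})\le\sum_{\ell<M}|\hat a_\ell-a_\ell|$. By (1), $\hat a_\ell$ has mean $a_\ell$ and variance at most $1/(4N)$, which gives the first bound.

Proposition 3.2, applied in both directions, gives

$$d(\hat\tau^{\rm ex},\tau^{\rm ex})\le\sum_{\ell<M}(M-\ell)\,|\hat\varepsilon^\ell-\varepsilon^\ell| .$$

By (1), $\hat\varepsilon^\ell$ has mean $\varepsilon^\ell$ and variance at most $\varepsilon^\ell/N$. The last inequality of the theorem is Cauchy–Schwarz, with $\sum_{\ell<M}(M-\ell)^2\le M^3/3$. ∎

### Proof 3 (Theorem 3.5)

Given a network of Section 4.1, a law for $x$ and its target $\tau^\star$, use $M$ classes and set $g^\ell\equiv\ell$ and $Y=\tau^\star(x)$. Then $\mathcal R(\tau)=d(\tau,\tau^\star)$ for every rule $\tau$. It suffices to bound this distance from below.

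**Step 1: the line network.** Fix $\delta\in(0,1/2]$. Let $P_0$ be uniform, and let $P_1$ have density $1+\delta$ on $[0,1/2]$ and $1-\delta$ on $(1/2,1]$. Its distribution function is $F_1(x)=x+\delta\min\{x,1-x\}$. Let $\tau_0,\tau_1$ be the two targets and $w=\tau_1-\tau_0$. Then $0\le w\le\bar w:=1+M\delta$. Since $F_1$ has slope at most $3/2$,

$$W:=\int_0^1w\,dx=\sum_{\ell<M}\Big(\frac\ell M-F_1^{-1}\Big(\frac\ell M\Big)\Big)\ge\frac{2\delta}3\cdot\frac{\lfloor M^2/4\rfloor}{M}\ge\frac{M\delta}7 .$$

In particular, $W/\bar w\ge\min\{1,M\delta\}/14$.

Consider the statistic $\phi=W^{-1}\int w\,\mathbf 1\{\hat\tau<\tau_1\}\,dx$, which lies in $[0,1]$. We have $\int(dP_0/dP_1)^2\,dP_1=(1-\delta^2)^{-1}\le e^{2\delta^2}$. Cauchy–Schwarz then gives $(\mathbb E_0\phi)^2\le e^{2N\delta^2}\,\mathbb E_1\phi$.

Suppose $\mathbb E_0\phi\le1/2$. On $\{\hat\tau\ge\tau_1\}$ we have $\hat\tau-\tau_0\ge w$, so

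$$\mathbb E_0\int(\hat\tau-\tau_0)_+\,dP_0\ge\frac W2\qquad\text{and}\qquad\mathbb E_0P_0(\hat\tau>\tau_0)\ge\frac W{2\bar w} .\tag{5}$$

Suppose instead $\mathbb E_0\phi>1/2$. Since $P_1$ has density at least $1/2$,

$$\mathbb E_1P_1(\hat\tau<\tau_1)\ge\frac W{2\bar w}\,\mathbb E_1\phi\ge\frac W{8\bar w}\,e^{-2N\delta^2}.\tag{6}$$

With $\delta=1/(2\sqrt N)$, either case gives the lower bound $c\min\{1,M/\sqrt N\}$, for both targets. This proves the first claim. It also proves the second when $M$ is below any fixed constant, so we now assume that $M$ is large.

**Step 2: two priors on the pool network.** Let

$$k=\lceil\log_2M\rceil,\qquad r=\min\Big\{\frac12,\sqrt{\frac{kM}{32N}}\Big\}.$$

Under the prior $\Pi_b$, for $b\in\{0,1\}$, the variables $\theta_i/r$ are independent with law $\nu_b$. Let $Q_b$ be the resulting law of the sample. We claim that ${\rm TV}(Q_0,Q_1)\le1/4$.

Condition on which sample points fall in each set $A_i\cup A_i'$. The law of this information does not depend on $\theta$. Give each of the $N_i$ points in $A_i\cup A'_i$ the sign $\zeta=+1$ if it lies in $A_i$, and $\zeta=-1$ otherwise. Only these signs carry information on $\theta$, and under $Q_b$ they are independent across different $i$.

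With respect to fair signs, the $i$-th group has density

$$f_b=\int\prod_{p\le N_i}(1+rz\zeta_p)\,d\nu_b(z).$$

The products of distinct signs are orthonormal, and the first $k$ moments of $\nu_0$ and $\nu_1$ agree. Therefore

$$\|f_0-f_1\|_2^2\le4\sum_{j>k}\binom{N_i}jr^{2j}.$$

We have $\mathbb E\binom{N_i}j=\binom Nj(2/M)^j$ and $2Nr^2/M\le k/16$. For $j>k$, it follows that

$$\mathbb E\binom{N_i}jr^{2j}\le\frac{(k/16)^j}{j!}\le\Big(\frac e{16}\Big)^j\le4^{-j}.$$

Total variation is subadditive over independent groups, and is at most half the $L^2$ distance. By Jensen's inequality, ${\rm TV}(Q_0,Q_1)\le m2^{-k}\le1/4$.

**Step 3: the targets are far apart.** Let $\tau^\theta$ be the exact rule under $P_\theta$, and put $S(\theta)=M^{-1}\sum_i(-\theta_i)_+$. Since $S(\theta)+m/M\le3/8$, formula (2) shows that head $m+j$ takes exactly

$$\Big[S(\theta)+\frac{j-1}M,\ S(\theta)+\frac jM\Big),\qquad 1\le j\le m .$$

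Let $d_L$ be the Lebesgue measure of the subset of $L$ on which two rules differ. Then $d\ge d_L$ under every $P_\theta$, and

$$d_L(\tau^\theta,\tau^{\theta'})\ge m\min\big\{|S(\theta)-S(\theta')|,\,1/M\big\}.\tag{7}$$

The means of $S$ under the two priors differ by $\Delta=mr\gamma/M$, and its variances are at most $mr^2/(4M^2)$. Let $\Theta_b$ be the set of points in the support of $\Pi_b$ at which $S$ is within $\Delta/4$ of its mean. By Chebyshev's inequality and (4), for large $M$,

$$\Pi_b(\Theta_b)\ge1-\frac4{m\gamma^2}\ge\frac78 .$$

By (7), the targets indexed by $\Theta_0$ are at $d_L$-distance at least $\rho:=m\min\{\Delta/2,1/M\}$ from those indexed by $\Theta_1$.

**Step 4: conclusion.** Let $\mathcal A$ be the event that $d_L(\hat\tau,\tau^\theta)<\rho/2$ for some $\theta\in\Theta_0$. The distance from $\hat\tau$ to the true target is at least $\rho/2$ with probability at least $Q_0(\mathcal A^c)-1/8$ under the first prior, and at least $Q_1(\mathcal A)-1/8$ under the second. By Step 2, these two numbers add up to at least $1/2$. So for some $\theta$,

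$$\mathbb E_\theta\,d(\hat\tau,\tau^\theta)\ge\frac\rho8\ge c\min\Big\{1,\frac{Mr}k\Big\}\ge c\min\Big\{1,\frac{M^{3/2}}{\sqrt{N\log M}}\Big\}.\qquad∎$$

### Proof 4 (Theorem 3.7 and Corollary 3.8)

For $\ell<M$, define

$$G_\ell(\mathbf u)=\mathbb P(\tau_{\mathbf u}\ge\ell,\ s^\ell\ge\bar t_\ell)-u^\ell .$$

Proposition 3.2 gives $G_\ell(\mathbf u)-G_\ell(\mathbf v)\le\sum_{j\le\ell}(v^j-u^j)_+$. Thus $G_\ell$ is Lipschitz with partial derivatives in $[-1,0]$, and (3) applies to $G_\ell(\hat{\boldsymbol\varepsilon})$.

Since $\hat\tau^{\rm ex}=\tau_{\hat{\boldsymbol\varepsilon}}$,

$$G_\ell(\hat{\boldsymbol\varepsilon})=\mathbb P(\hat\tau^{\rm ex}\ge\ell,\ s^\ell\ge\bar t_\ell)-\mathbb P(\hat\tau^{\rm ex}\ge\ell,\ s^\ell\ge\hat t_\ell).\tag{8}$$

This is nonnegative when $\hat t_\ell\ge\bar t_\ell$ and nonpositive when $\hat t_\ell\le\bar t_\ell$, so $0$ is a median of $G_\ell(\hat{\boldsymbol\varepsilon})$. A median minimizes the mean absolute deviation. Hence

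$$\mathbb E|G_\ell(\hat{\boldsymbol\varepsilon})|\le\sqrt{\operatorname{Var}G_\ell(\hat{\boldsymbol\varepsilon})}\le\frac1{2\sqrt{N+1}} .$$

The two events in (8) are nested, so their symmetric difference has probability $|G_\ell(\hat{\boldsymbol\varepsilon})|$. An input on which $\hat\tau^{\rm ex}\ne\bar\tau$ lies in this symmetric difference for $\ell=\min\{\hat\tau^{\rm ex},\bar\tau\}$. Summing over $\ell$ proves the theorem.

For the corollary, condition on the quotas $\mathbf n$. By conjugacy, $\boldsymbol\varepsilon$ is ${\rm Dirichlet}(\mathbf n)$, which by (1) is also the law of $\hat{\boldsymbol\varepsilon}$. The theorem therefore bounds the mean distance to $\bar\tau$ of both $\tau_{\boldsymbol\varepsilon}$ and $\tau_{\hat{\boldsymbol\varepsilon}}$. The triangle inequality concludes. ∎

### Proof 5 (Theorem 3.10)

Let $\tilde\tau$ be the threshold rule built in line 2, and $\tau^\star$ the target. Let $V_\ell$ be $\mathbb P(s^\ell\ge\hat t_\ell)$ in the marginal version and $\mathbb P(\tilde\tau=\ell)$ in the exact version. By (1), $V_\ell\sim{\rm Beta}(k_\ell,N+1-k_\ell)$, with $V_\ell=0$ if $k_\ell=0$.

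**Budget.** In both versions, $\mathbb E\,\mathbb P(\tilde\tau>\ell)\le1-a_\ell+H/(N+1)$. Multiplying by $B^{\ell+1}-B^\ell$ and summing gives

$$\mathbb E\,\mathcal B(\tilde\tau)-B^1\le(1+\lambda)(\bar B-B^1).$$

Line 4 divides the cost above $B^1$ by $1+\lambda$, which proves feasibility.

**Reduction to early exits.** The rule $\tilde\tau\wedge\tau^\star$ uses the smaller of the two thresholds at each head. Without overthinking,

$$\mathcal R(\tilde\tau)\le\mathcal R(\tilde\tau\wedge\tau^\star)\le\mathcal R(\tau^\star)+\mathbb P(\tilde\tau<\tau^\star).$$

The expected excess risk is thus at most $\lambda+\mathbb E\,\mathbb P(\tilde\tau<\tau^\star)$.

**One head.** Drop the index $\ell$, assume $k\ge1$, and put $h=q-k\ge\sqrt{2q\log M}$. The product of $V$ with an independent ${\rm Gamma}(N+1)$ variable is a ${\rm Gamma}(k)$ variable $\Gamma$, and $\mathbb E[\Gamma\mid V]=(N+1)V$. For $z=h/q\in(0,1)$,

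$$\mathbb E\,e^{z(\Gamma-q)}=\exp\big(-q[(1-z)\log(1-z)+z]\big)\le e^{-qz^2/2}\le\frac1M .$$

Jensen's inequality and the bound $y_+\le e^{zy}/(ez)$ give

$$\mathbb E\big((N+1)V-q\big)_+\le\frac q{ehM}\le\frac{\sqrt q}{3M} .\tag{9}$$

The final bound is trivial when $k=0$. Also, $q-\psi(q)\le2\sqrt{2q\log M}$ for all $q\ge0$, as one sees by treating $q<1$ and $q\ge1$ separately.

**Marginal version.** Here $\mathbb P(\tilde\tau<\tau^\star)\le\sum_\ell(V_\ell-a_\ell)_+$. By (9), its mean is at most $1/(3\sqrt N)$. Moreover, $\lambda\le2\sqrt2\,\kappa\sqrt{\log M/N}$.

**Exact version.** Proposition 3.2 gives $\mathbb P(\tilde\tau<\tau^\star)\le M\sum_\ell(V_\ell-\varepsilon^\ell)_+$. We have $\sum_\ell\sqrt{q_\ell}\le\sqrt{M(N+1)}$, so by (9) the mean is at most $\frac13\sqrt{M/N}$. Likewise, $\lambda\le2\sqrt2\,\kappa\sqrt{M\log M/N}$.

Both bounds follow from $\kappa\ge1$ and $2\sqrt2+1/(3\sqrt{\log2})<4$. ∎

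### Proof 6 (Theorem 3.11)

Given a network of Section 4.1 and its target $\tau^\star$, let $Y$ be a fair sign that is independent of $x$ and included in the input. Let head $\ell$ output $Y$ if $\ell\ge\tau^\star(x)$, and $+1$ otherwise. Every rule based on the scores has risk $\frac12\mathbb P(\tau<\tau^\star)$, so there is no overthinking. We must bound $p:=\mathbb E\,\mathbb P(\hat\tau<\tau^\star)$ from below.

The targets used below spend exactly $\bar B$. Feasibility therefore implies

$$\mathbb E\int(\hat\tau-\tau^\star)_+\,d\mathbb P\le\mathbb E\int(\tau^\star-\hat\tau)_+\,d\mathbb P\le Mp .\tag{10}$$

**Marginal target.** Use Step 1 of Proof 3 with $\delta=\frac14\sqrt{\log M/N}$. Since $N\ge M-1$, we have $\delta\le1/4$ and $M^{-1/8}\ge c\delta$.

If (5) holds, then (10) gives $p\ge W/(2M)\ge\delta/14$ under $P_0$. If (6) holds, then $p\ge c\min\{1,M\delta\}M^{-1/8}\ge c\delta$ under $P_1$. This proves the first claim, and also the second when $M<4$.

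**Exact target, $M\ge4$.** We apply Assouad's method to the pool network, with $\theta$ uniform on $\{0,r\}^m$ and $r=\frac14\sqrt{M/N}\le\frac12$. Let $J_i$ be the rightmost subinterval of $A_i$ of length $\mu=r/((1+r)M)$. On $J_i$, the target equals $i$ if $\theta_i=0$, and exceeds $2m$ if $\theta_i=r$.

Let $\phi_i$ be the fraction of $J_i$ on which $\hat\tau\le2m$. Counting early exits, and then counting late exits through (10), we get

$$p\ge\mu\sum_{i:\,\theta_i=r}\mathbb E_\theta\phi_i,\qquad Mp\ge m\mu\sum_{i:\,\theta_i=0}\mathbb E_\theta(1-\phi_i).$$

Changing $\theta_i$ from $0$ to $r$ changes the law of the sample by at most $e^{2Nr^2/M}-1=e^{1/8}-1$ in $\chi^2$ divergence, hence by less than $1/2$ in total variation. As a test of $\theta_i$, the statistic $\phi_i$ thus has average error at least $1/4$. Averaging over $\theta$, we find a model with

$$(1+M/m)\,p\ge m\mu/4 .$$

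Since $M/m\le7$, this gives $p\ge c\sqrt{M/N}$. ∎

### Proof 7 (Theorem 4.1)

Let $x$ be uniform. We first bound the mass of early exits, and then construct Bayes heads.

If $Z$ is a centered Beta variable with both parameters at least 1 and standard deviation $\sigma$, the formula for its kurtosis gives $\mathbb EZ^4\le9\sigma^4$. Hölder's inequality, followed by the Paley–Zygmund inequality for $Z_+$, yields

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac\sigma6,\qquad\Pr\Big(Z\ge\frac\sigma{12}\Big)\ge\frac1{144} .\tag{11}$$

**Marginal plug-in.** Use the line network, and put $K_\ell=[0,\ell/M)$. An input in $K_{\ell+1}\setminus K_\ell$ has target $\ell+1$, and it exits earlier if $x\le\hat a_\ell$. The mass of early exits is therefore at least

$$\sum_{\ell<M}\min\{(\hat a_\ell-a_\ell)_+,\,1/M\}.$$

For at least $cM$ indices, $\hat a_\ell$ has standard deviation at least $c/\sqrt N$. By (11), the mean of the sum is at least $c\min\{1,M/\sqrt N\}$. Increasing the cumulative rates can only add early exits. The same model covers the exact plug-in when $M<4$.

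**Exact plug-in.** Use the pool network with $\theta=0$. Put $K_\ell=\emptyset$ for $\ell\le m$, and $K_\ell=[0,\min\{\ell-m,m\}/M)$ for $\ell>m$. For $0\le j<m$, let

$$D_j=\sum_{i\le m}\Big(\hat\varepsilon^i-\frac1M\Big)_++\sum_{k\le j}\Big(\hat\varepsilon^{m+k}-\frac1M\Big).$$

The inputs in $[j/M,(j+1)/M)$ have target $m+j+1$. By (2), a mass $\min\{(D_j)_+,1/M\}$ of them exits earlier.

By (1) and (11), $\mathbb ED_j\ge c\sqrt{M/N}$. By (3), $\operatorname{Var}D_j\le1/(4N)$. Cantelli's inequality gives $\Pr(D_j\ge\mathbb ED_j/2)\ge c$. The mean mass of early exits inside $K_M$ is thus at least

$$c\,m\min\Big\{\sqrt{\frac MN},\frac1M\Big\}\ge c\min\Big\{1,\frac{M^{3/2}}{\sqrt N}\Big\}.$$

**Bayes heads.** In either network, set $s^M=-x$. For $\eta\in(0,1/4]$, define

$$v_\ell(x)=\frac12+\frac14\mathbf 1_{K_\ell}(x)+\eta\,\frac{3\ell+s^\ell(x)}{3M+2} .$$

The sets $K_\ell$ increase with $\ell$, and $s^\ell$ takes values in $[-1,2]$. Hence $1/2<v_1\le\dots\le v_M\le1$. Each $K_\ell$ is empty or an upper level set of $s^\ell$, so $v_\ell$ is a strictly increasing function of $s^\ell$. Using $v_\ell$ as the score therefore changes neither the targets nor the plug-ins.

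Let $Y$ be a fair sign independent of $x$. Put $\xi_{M+1}=Y$ and $v_{M+1}=1$. Given $x$, obtain $\xi_\ell$ by multiplying $\xi_{\ell+1}$ by an independent sign with mean $(2v_\ell-1)/(2v_{\ell+1}-1)$. Take $\mathbf X=(x,\xi_1,\dots,\xi_M)$, and let $\mathcal F_\ell$ be generated by $x,\xi_1,\dots,\xi_\ell$. The Markov property gives $\mathbb P(Y=\xi_\ell\mid\mathcal F_\ell)=v_\ell(x)$. So the classifiers $g^\ell=\xi_\ell$ are Bayes heads with scores $v_\ell$.

A rule $\tau(x)$ has risk $1-\int v_{\tau(x)}(x)\,dx$. For almost every $x\in K_M$, the target $\tau^\star(x)$ is the first $\ell$ with $x\in K_\ell$. Therefore

$$\mathcal R(\tau)-\mathcal R(\tau^\star)\ge\tfrac14\,\mathbb P(x\in K_M,\ \tau<\tau^\star)-\eta .$$

The bounds on early exits do not depend on $\eta$, so a small enough $\eta$ completes the proof. ∎
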